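# Approximating geometric optimization with l_p-norm optimization of fixed exponent and doubly logarithmic size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Glineur approximated geometric optimization by l_p-norm problems whose exponent grows with the accuracy. We show that any fixed exponent p > 1 suffices. The constraints of a geometric problem with n terms can be approximated within a factor e^ε by an l_p-norm problem with O(n log log(1/ε)) terms and constraints. For p = 2, only convex quadratic inequalities are used. The dependence on ε is optimal for bounded exponents: approximating the whole feasible region of one two-term constraint with real exponents at most α, where α ≥ 2, requires size Ω(log log(1/ε)/log α). Both bounds allow auxiliary variables and arbitrary real coefficients. We also bound the error in the dual objective.

**Keywords.** geometric optimization, l_p-norm optimization, approximation, arithmetic-geometric mean, lower bound.

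**Contents**

1. Introduction
2. Approximating geometric optimization with a fixed exponent
3. Deriving a lower bound
4. Approximating the dual problem
5. Concluding remarks

## 1 Introduction

We first recall the two classes of problems to be compared. Let $I_1,\dots,I_r$ be a partition of $\{1,\dots,n\}$. Given vectors $a_i,f_k,b\in\mathbb R^m$, scalars $c_i,d_k$ and real exponents $p_i>1$, the l_p-norm optimization problem [Ter85] is

$$\sup\ b^Ty\quad\text{s.t.}\quad \sum_{i\in I_k}\frac1{p_i}|c_i-a_i^Ty|^{p_i}\le d_k-f_k^Ty\quad(1\le k\le r).\tag{Pl$_p$}$$

An empty class $I_k$ gives a linear constraint. The *size* of the problem is $n+r$, the number of terms plus the number of constraints. The geometric optimization problem [DPZ67], in which all classes are nonempty, is

$$\sup\ b^Ty\quad\text{s.t.}\quad \sum_{i\in I_k}e^{a_i^Ty-c_i}\le1\quad(1\le k\le r).\tag{PG}$$

Let $P_\varepsilon$ be the feasible region of (PG) with its right-hand sides replaced by $e^\varepsilon$. An *ε-approximation* of (PG) is an l_p-norm problem in variables $(y,z)$, with objective $b^Ty$, whose feasible region projects onto a set $Y$ satisfying

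$$P_0\subseteq Y\subseteq P_\varepsilon .$$

Replacing each $c_i$ by $c_i-\varepsilon$ beforehand yields a restriction of (PG) instead of a relaxation.

Glineur [Gli00] approximates (PG) by substituting $|1-x/\alpha|^\alpha+1/\alpha$ for $e^{-x}$. The size is unchanged, but the error per term is of order $1/\alpha$, so the exponent grows like $1/\varepsilon$. With exponent 2, the repeated squaring of Ben-Tal and Nemirovski [BN01] costs $O(\log(1/\varepsilon))$ per term.

Smaller formulations are known with second-order cones. Fawzi, Saunderson and Parrilo [FSP19] approximate the logarithm on a compact interval with size $O(\sqrt{\log(1/\varepsilon)})$. Ye and Xie [YX22] extend these schemes and prove a lower bound of order $\log(1/\varepsilon)$ for polyhedral formulations. The idea of using the arithmetic-geometric mean for conic approximation is due to Glineur [Gli09]; see [FSP19, Section 1.2]. However, second-order cone constraints cannot in general be expressed in (Pl$_p$). For instance, $y_1$ does not attain its infimum on $\{y\ge0:y_1y_2\ge1\}$, whereas finite optimal values of (Pl$_p$) are attained [Ter85].

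We obtain a smaller size than these bounds without leaving the class (Pl$_p$), and show that its dependence on ε is optimal for bounded exponents.

**Theorem 1.1** *There are absolute constants $C,c,\varepsilon_0>0$ such that the following holds for $0<\varepsilon\le\varepsilon_0$.*

*(i) For every real $p>1$, problem (PG) has an ε-approximation of size at most $Cn\log\log(1/\varepsilon)$ in which all exponents equal $p$.*

*(ii) Let $\alpha\ge2$, and let (PG) have the single constraint $e^{y_1}+e^{y_2}\le1$. Every ε-approximation with exponents in $(1,\alpha]$ has size at least $c\log\log(1/\varepsilon)/\log\alpha$.*

The exponents in (ii) may be distinct and irrational, and may depend on ε. The approximating sets therefore need not be semialgebraic, and bounds on algebraic degree do not apply to them.

Section 2 proves (i) and Section 3 proves (ii). Section 4 treats the dual problems, and Section 5 lists some remaining questions.

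## 2 Approximating geometric optimization with a fixed exponent

Most of this section deals with $p=2$. Other exponents enter only at the end.

### 2.1 A composition rule

A *system* is a family of constraints of the form found in (Pl$_p$). It *represents* the coordinate projections of its solution set, and it is *quadratic* if all its exponents equal 2. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the maximum norm. Lipschitz constants refer to the latter, and $B_\rho=\{v:\|v\|\le\rho\}$.

A function $f$ is *$(N,\delta)$-representable* on a box $B$ if a quadratic system of size at most $N$ represents a set $S$ with

$$\{(v,t):v\in B,\ t\ge f(v)+\delta\}\subseteq S\subseteq\{(v,t):v\in B,\ t\ge f(v)-\delta\}.$$

In fixed dimension, we may restrict to a smaller box, fix a variable or add a convex quadratic function at a cost of $O(1)$ in size. Under sums, errors add and sizes add up to $O(1)$. Multiplying $f$ by a positive number multiplies the error by that number.

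A pair $(g,T)$ of maps defined near the origin is a *stage* if

$$g(v)=Q(z(v)),\qquad T(v)=\Pi z(v),\qquad z(v)=(v,y(v)),$$

where

- $Q$ is a positive definite quadratic form and $\Pi$ is linear;
- $y$ is continuous and $y(0)=0$;
- $R(z(v))=0$ for a polynomial map $R$ of degree at most two whose partial Jacobian $\partial_yR(0)$ is injective.

It suffices that $Q$ be a positive definite form in some of the coordinates, if the others are linear functions of these along the graph of $y$. Indeed, we can add the squares of these linear relations to $Q$.

The next lemma is an exact penalty argument in the sense of [Zan67]. To build stages, we will add redundant quadratic identities to $Q$, a device of Shor [Sho87].

**Lemma 2.1** *For every stage there are $\kappa,\rho_0,C>0$ with the following property. If $0<\rho\le\rho_0$, and $F$ is κ-Lipschitz and $(N,\delta)$-representable on a box containing $T(B_\rho)$, then $g+F\circ T$ is $(N+C,\delta)$-representable on $B_\rho$. The constants can be chosen uniformly if $Q,\Pi,R$ and $y(v)$ depend continuously on a parameter in a compact set, with $y$ jointly continuous on a common neighbourhood of $v=0$.*

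*Proof.* Choose $\sigma>0$ such that all the functions $Q\pm\sigma R_i$ are convex. Choose $\gamma>0$ and a box $Z$ centred at the origin on which

$$\|R(v,y)-R(v,y')\|\ge\gamma\|y-y'\|$$

and $Q$ is $(\sigma\gamma/2)$-Lipschitz. Choose $\rho_0$ with $z(B_{\rho_0})\subseteq Z$, and κ with $\kappa\|\Pi\|\le\sigma\gamma/2$. All these choices can be made uniformly over a compact family.

Let $S$ be the set associated with $F$, and impose

$$v\in B_\rho,\qquad z=(v,y)\in Z,\qquad(\Pi z,t')\in S,\qquad Q(z)\pm\sigma R_i(z)\le t-t'\quad\forall i.$$

This adds a bounded amount to the size. If $t\ge g(v)+F(T(v))+\delta$, the constraints hold with $z=z(v)$ and $t'=F(T(v))+\delta$. Conversely, take any solution and put $\Delta=\|y-y(v)\|$. Then

$$t\ge Q(z)+\sigma\|R(z)\|+F(\Pi z)-\delta\ge g(v)+F(T(v))-\delta+\Big(\sigma\gamma-\frac{\sigma\gamma}2-\kappa\|\Pi\|\Big)\Delta,$$

and the last term is nonnegative. ∎

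### 2.2 Functions defined by radicals

Throughout this subsection, $0<\delta\le1/16$.

**Lemma 2.2** *The function $E(v)=v^2-v^4/2$ is $(O(\log\log(1/\delta)),\delta)$-representable on an interval $B_\rho$ independent of δ.*

*Proof.* Take $z(v)=(v,v^2,v^3,v^4)$, with equations $z_{j+1}=z_1z_j$. The form

$$Q(z)=\Big(z_1^2-\tfrac32z_1z_3+\tfrac23z_3^2\Big)+\Big(\tfrac12z_2^2-\tfrac23z_2z_4+\tfrac14z_4^2\Big)$$

is positive definite, and $Q(z(v))=v^2-v^4+v^8/4=:g(v)$. Thus $(g,v\mapsto v^2)$ is a stage, and

$$E(v)=g(v)+\tfrac12E(v^2).$$

Fix $\rho\le\min(\rho_0,1/2)$ such that $E/2$ is κ-Lipschitz on $B_\rho$, and put $r_j=\rho^{2^j}$. On $B_{r_k}$, the zero function approximates $E$ within $2^{-2^k}$. Lemma 2.1 passes from $B_{r_{j+1}}$ to $B_{r_j}$ at bounded cost, without increasing the error. Apply it $k=\lceil\log_2\log_2(1/\delta)\rceil$ times. ∎

Call a function of one variable $v$ *radical* if it is obtained from $v$ and real constants by finitely many arithmetic operations and roots, with denominators nonzero and radicands positive at $v=0$.

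**Lemma 2.3** *Let $g,T$ be radical, with $g''(0)>0$ and $T(0)=0$. There are $\kappa,C>0$, and for each $r>0$ a number $\rho>0$, with the following property. If $F$ is κ-Lipschitz and $(N,\delta)$-representable on $B_r$, then $g+F\circ T$ is $(N+C\log\log(1/\delta),2\delta)$-representable on $B_\rho$.*

*Proof.* List all intermediate results in the evaluation of $g$ and $T$, including the successive powers of each root, and subtract their values at 0. The resulting vector $x$ satisfies a square system

$$Jx+av+q(v,x)=0,$$

where the components of $q$ are quadratic forms. The matrix $J$ is block triangular, and it is invertible by the assumptions on denominators and radicands.

Write the components of $q$ as linear combinations of squares of linear forms, and call these squares $y_1,\dots,y_s$. Then $x$ is a linear function of $z=(v,y)$, and substitution gives equations

$$y_l=\ell_l(z)^2\qquad(1\le l\le s)$$

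with linear forms $\ell_l$. Their partial Jacobian in $y$ at the origin is the identity, and $y(v)=O(v^2)$.

Both $T$ and $g-g(0)$ are linear in $z(v)$. Replacing each $y_l$ by $\ell_l(z)^2$ in the latter, we obtain

$$g(v)=g(0)+g'(0)v+Q_0(z(v)),$$

where $Q_0$ is a quadratic form with $Q_0(1,0)=g''(0)/2>0$. Choose $\eta>0$ such that $Q_0-\eta\sum_l\ell_l^2$ is still positive at $(1,0)$. For large τ, the form

$$Q=Q_0-\eta\sum_l\ell_l^2+\frac{\eta\tau^2}2\sum_ly_l^2$$

is positive definite. Along the curve $z(v)$,

$$Q_0=Q+\eta\tau^{-2}\sum_lE(\tau\ell_l).$$

Now apply Lemma 2.1 to the stage with form $Q$ and outputs $(T,\ell_1,\dots,\ell_s)$, and to the outer function

$$(w_0,\dots,w_s)\mapsto F(w_0)+\eta\tau^{-2}\sum_{l=1}^sE(\tau w_l).$$

Let κ be half the Lipschitz constant allowed by that lemma. Since $E'(0)=0$, the second summand is κ-Lipschitz on a small fixed box. Lemma 2.2 represents it there with error δ and size $O(\log\log(1/\delta))$. Finally, take ρ small enough that the outputs lie in the required boxes, and add $g(0)+g'(0)v$. ∎

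Each use of Lemma 2.3 costs as much as our whole size bound, so we will use it only three times. All the repeated steps will be stages.

### 2.3 An approximation of the logarithm

Computing logarithms by mean iterations goes back to Salamin and Brent; see [Bre76]. We use the cubic iteration

$$a_{j+1}=\frac{a_j+2b_j}3,\qquad b_{j+1}=\Big(\frac{b_j(a_j^2+a_jb_j+b_j^2)}3\Big)^{1/3}.$$

Borwein and Borwein [BB91] proved that, for $a_0=1$ and $b_0=s\in(0,1)$, both sequences converge to $1/{}_2F_1(\frac13,\frac23;1;1-s^3)$. The expansion [AS64, 15.3.10] gives

$${}_2F_1\big(\tfrac13,\tfrac23;1;1-s^3\big)=\frac{3\sqrt3}{2\pi}\log\frac3s\,\big(1+O(s^3)\big)\qquad(s\to0).\tag{2.1}$$

**Lemma 2.4** *Let Λ be large, and start the iteration from $a_0(u)=1$, $b_0(u)=3e^{-\Lambda}(1+u)$. There is $k=O(\log\Lambda)$ such that, uniformly for $|u|\le1/2$,*

$$\frac{a_k(0)}{a_k(u)}=1-\frac{\log(1+u)}\Lambda+O(e^{-3\Lambda}).$$

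*Proof.* The identity $a_{j+1}^3-b_{j+1}^3=(a_j-b_j)^3/27$ shows that $b_j<a_j$ for all $j$, so the intervals $[b_j,a_j]$ are nested. The ratios $x_j=b_j/a_j$ satisfy

$$x_{j+1}^3=\frac{9x_j(1+x_j+x_j^2)}{(1+2x_j)^3}\ge x_j,\qquad1-x_{j+1}\le1-x_{j+1}^3\le(1-x_j)^3.$$

Since $x_0\ge e^{-\Lambda}$, the first inequality gives $x_j\ge1/2$ after $O(\log\Lambda)$ steps. The second gives $1-x_k\le e^{-3\Lambda}$ after $O(\log\Lambda)$ further steps. Hence $a_k(u)$ equals the limit up to a factor $1+O(e^{-3\Lambda})$. Apply (2.1), noting that $\log(3/b_0(u))=\Lambda-\log(1+u)$. ∎

The relative deviations $v=(a_j(u)/a_j(0)-1,\ b_j(u)/b_j(0)-1)$ evolve by maps

$$T_\theta(v)=(\theta_0v_1+(1-\theta_0)v_2,\ w),$$

where

$$(1+w)^3=(1+v_2)\big[\theta_1(1+v_1)^2+\theta_2(1+v_1)(1+v_2)+\theta_3(1+v_2)^2\big].\tag{2.2}$$

The parameter θ depends on $j$ and Λ but not on $u$. It lies in the compact set of all $\theta\in[0,1]^4$ with $\theta_1+\theta_2+\theta_3=1$. Every $T_\theta$ maps $B_\rho$ into itself for $\rho\le1/2$.

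**Lemma 2.5** *For every sufficiently large constant $M$, the pairs $(M|v|^2-|T_\theta(v)|^2,\ T_\theta)$ are stages, to which Lemma 2.1 applies uniformly in θ.*

*Proof.* Put $\xi=(v_1,v_2,w)$. For each monomial $m$ of degree 1, 2 or 3 in ξ, put $y_m=m/(1+|\xi|^2)$. The coordinates of $z$ are ξ and the $y_m$. They satisfy

$$y_{\xi_im}=\xi_iy_m\quad(\deg m\le2),\qquad\xi_i=y_{\xi_i}+\sum_jy_{\xi_i\xi_j^2},\qquad3y_w+3y_{w^2}+y_{w^3}=\ell_\theta.\tag{2.3}$$

The last equation comes from subtracting 1 in (2.2) and dividing by $1+|\xi|^2$. Thus $\ell_\theta$ is a linear form in those $y_m$ for which $m$ does not involve $w$.

Linearize (2.3) at the origin and set $v=0$. The first two groups of equations force $y_w=w$ and make all other $y_m$ vanish. The last equation then forces $w=0$. The partial Jacobian is therefore injective.

Expanding $|v|^2(1+|\xi|^2)^2$ into squares of monomials and dividing by $(1+|\xi|^2)^2$ gives

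$$|v|^2=Q_1:=\sum_mn_my_m^2.$$

Here $m$ ranges over all our monomials divisible by $v_1$ or $v_2$, and every $n_m$ is positive. In the three remaining variables $y_w,y_{w^2},y_{w^3}$, consider

$$Q_2=(3y_w+3y_{w^2}+y_{w^3})^2+2(y_{w^2}^2-y_wy_{w^3}).$$

Its leading principal minors are 9, 18 and 1, so it is positive definite. Along the graph it equals $\ell_\theta^2$.

For a small $\eta>0$, the form $Q_3=Q_1+\eta(Q_2-\ell_\theta^2)$ is consequently positive definite in all the $y_m$, uniformly in θ, and equals $|v|^2$ along the graph. By (2.3), both ξ and $T_\theta$ are linear in the $y_m$. Hence $MQ_3-|T_\theta|^2$ is the required form for large $M$. All the data are continuous in θ. ∎

The cube root matters here. The form $Q_2$ exists because $((1+w)^3-1)/w$ has no real zero, and the corresponding factor $2+w$ for a square root does have one.

**Proposition 2.6** *There is $\rho\in(0,1/2]$ such that, for all small δ, the function $-\log(1+u)$ is $(O(\log\log(1/\delta)),\delta)$-representable on $B_\rho$.*

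*Proof.* Let Λ be large. Call a function, possibly depending on Λ, *good* if it is $(O(\log\Lambda),\Lambda^{O(1)}e^{-3\Lambda})$-representable on a box $B_\rho$ independent of Λ. We always take error bounds to be at least $e^{-3\Lambda}$, so that Lemma 2.3 costs $O(\log\Lambda)$. It suffices to prove that $-\log(1+u)$ is good, and then take $\Lambda=\log(1/\delta)$. In each step, κ is the constant of the lemma being applied.

*Step 1: a small multiple of the logarithm.* Take $M\ge1$ as in Lemma 2.5, large enough that all $T_\theta$ are $M$-Lipschitz on $B_{1/2}$. Let $T_0,\dots,T_{k-1}$ be the maps for the iteration of Lemma 2.4. Put $\mu=\kappa/8$ and

$$h_k(v)=\frac1{1+v_1},\qquad h_j=\frac1Mh_{j+1}\circ T_j,\qquad F_j(v)=|v|^2+\mu h_j(v).$$

Every $h_j$ is 4-Lipschitz on $B_{1/2}$, so every $F_j$ is κ-Lipschitz on $B_\rho$ if $\rho\le\min(1/2,\kappa/8)$. Lemma 2.3, with $T=F=0$, shows that $F_k$ is good. Moreover,

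$$MF_j=(M|v|^2-|T_j|^2)+F_{j+1}\circ T_j.$$

We can thus apply Lemma 2.1 $k$ times on one fixed small box, without increasing the error. Hence $F_0$ is good. Set $v=(0,u)$, use Lemma 2.4 and remove a constant. It follows that

$$u^2-\nu\log(1+u),\qquad\nu=\mu M^{-k}/\Lambda,$$

is good. Note that $\nu\to0$ as $\Lambda\to\infty$, and that $\log(1/\nu)=O(\log\Lambda)$.

*Step 2: a change of variable.* Apply Lemma 2.3 with $T(s)=s+\sqrt{1+s^2}-1$ and $g(s)=2s^2-T(s)^2$, for which $g''(0)=2$. The function from Step 1 is κ-Lipschitz on a small fixed interval when Λ is large. Since $\log(1+T(s))=\operatorname{arsinh}s$, we find that $H_{\nu/2}$ is good, where

$$H_\lambda(s)=s^2-\lambda\operatorname{arsinh}s.$$

*Step 3: amplifying λ.* Define $w=T(v)$ by $v=3w+4w^3$. Then $|w|\le|v|$ and $\operatorname{arsinh}v=3\operatorname{arsinh}w$. Take $z=(v,w,w_2,w_3)$, with equations

$$v=3w+4w_3,\qquad w_2=w^2,\qquad w_3=ww_2.$$

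The identity

$$g(v):=\frac{v^2}6-w^2=\frac{3w^2+24w_2^2+16w_3^2}6$$

shows that $(g,T)$ is a stage. It satisfies

$$g+H_\lambda\circ T=\tfrac16H_{2\lambda}.$$

For $0\le\lambda\le\lambda_0:=\kappa/2$, the function $H_\lambda$ is κ-Lipschitz on $B_{\kappa/4}$. On a fixed small interval, Lemma 2.1 therefore doubles λ at bounded cost, while the error is multiplied by 6. After $O(\log\Lambda)$ doublings we have $\lambda\ge\lambda_0$, and the error has grown by a factor $\Lambda^{O(1)}$. A convex combination with $s^2$ shows that $H_{\lambda_0}$ is good.

*Step 4: removing the quadratic term.* Fix an integer $D>2/\lambda_0$ and put

$$T(u)=\frac{(1+u)^{1/D}-(1+u)^{-1/D}}2,\qquad g=-\lambda_0T-T^2,\qquad F(s)=H_{\lambda_0}(s)+\lambda_0s.$$

Then $g''(0)=\lambda_0/D-2/D^2>0$. The function $F$ is good and independent of Λ. Since $F'(0)=0$, it is κ-Lipschitz on a small fixed interval. By Lemma 2.3,

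$$g(u)+F(T(u))=-\lambda_0\operatorname{arsinh}T(u)=-\frac{\lambda_0}D\log(1+u)$$

is good. ∎

### 2.4 From the logarithm to geometric constraints

Let $G_\varepsilon=\{y\in\mathbb R^2:e^{y_1}+e^{y_2}\le e^\varepsilon\}$, so that $G_\varepsilon=G_0+(\varepsilon,\varepsilon)$.

**Proposition 2.7** *For all small ε and every $p>1$, a system of size $O(\log\log(1/\varepsilon))$ with all exponents equal to $p$ represents a set $Y_\varepsilon$ with $G_0\subseteq Y_\varepsilon\subseteq G_\varepsilon$. The constants do not depend on $p$.*

*Proof.* Put $\delta=\varepsilon/6$. We first build a quadratic system, using repeated squaring as in [BN01]. With ρ from Proposition 2.6, let $D=2^k$ be the least power of two with $(1-\rho)^D\le\delta$. Thus $k=O(\log\log(1/\delta))$. Let $S$ be the set given by that proposition for the error $\delta/D$, and consider

$$(u,-x/D)\in S,\qquad t_0=1+u,\qquad t_j^2\le t_{j+1}\quad(0\le j<k).$$

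These constraints imply $t_k\ge(1+u)^D\ge e^{x-\delta}$. Conversely, for $x\le0$, the choice $u=\max(-\rho,e^{(x+\delta)/D}-1)$ gives a solution with $t_k\le e^{x+\delta}+\delta$.

Take two copies, with $x=y_1$ and $x=y_2$, and bound the sum of their outputs $t_k$ by $e^\delta+2\delta$. The represented set contains $G_0$. It lies in $G_{4\delta}$, because $e^\delta(e^\delta+2\delta)\le e^{4\delta}$.

We now change the exponent. There is a finite set $\Gamma\subset G_0$ such that every point of $G_0$ is componentwise at most some point of $\Gamma+(\delta,\delta)$. Indeed, for $L$ large, take a δ-net of $G_0\cap[-L,0]^2$, together with $(-L,\log(1-e^{-L}))$ and its mirror image.

Confine all variables to a box $Z$ containing a solution above each point of Γ. The system has $O(\log\log(1/\varepsilon))$ variables, so this preserves the size bound. As $\tau\to0$,

$$\pi_\tau(\ell)=\frac{2\,(|1+\tau\ell|^p-1-p\tau\ell)}{p(p-1)\tau^2}\longrightarrow\ell^2$$

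uniformly on bounded sets. Let $e_\tau$ be the maximum of $|\pi_\tau(\ell)-\ell^2|$ over $Z$ and over the affine functions ℓ that are squared in the system. Replace each $\ell^2$ by $\pi_\tau(\ell)-e_\tau$.

The new system has exponent $p$ and the same size. It retains all the old solutions in $Z$, and its solutions violate the old constraints by an amount tending uniformly to zero. By compactness, its projection $Y'$ satisfies $\Gamma\subseteq Y'\subseteq G_{5\delta}$ for small τ. Take

$$Y_\varepsilon=\{y:y\le y'+(\delta,\delta)\text{ for some }y'\in Y'\}.\qquad∎$$

*Proof of Theorem 1.1(i).* We reduce to two-term constraints, as in [HKB08]. Consider a constraint with $n_k$ terms, and start from the list of expressions $a_i^Ty-c_i$, $i\in I_k$. At level $l=1,2,\dots$, group the list into pairs, carrying over at most one unpaired entry. Replace each pair $s',s''$ by a new variable $s$, subject to

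$$(s'-s,\ s''-s)\in Y_{\varepsilon/2^l}.$$

When one entry remains, require it to be nonpositive.

If $y\in P_0$, the choices $s=\log(e^{s'}+e^{s''})$ are feasible. Conversely, every solution satisfies $\log(e^{s'}+e^{s''})\le s+\varepsilon/2^l$ at level $l$. Summing over the levels gives $y\in P_\varepsilon$. Level $l$ has at most $2^{1-l}n_k$ pairs, so the size for this constraint is

$$O\Big(n_k\sum_{l\ge1}2^{-l}\log\log(2^l/\varepsilon)\Big)=O(n_k\log\log(1/\varepsilon)).\qquad∎$$

## 3 Deriving a lower bound

The boundary of $G_0$ is close to the graph of $-e^{y_1}$ for very negative $y_1$. An approximation must reproduce this behaviour on an interval of length about $\log(1/\varepsilon)$. We show that a system of size $N$ can do so only when this length is $\alpha^{O(N)}$.

### 3.1 Two estimates for power functions

Let $W_p$ be the space spanned by $1,u,u^p$ on $\mathbb R_+$, and let $\|\cdot\|_U$ be the supremum norm on an interval $U$.

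**Lemma 3.1** *Let $\alpha\ge2$, $1<p\le\alpha$ and $\varphi\in W_p$. Let $U\subseteq U'\subset\mathbb R_+$ be compact intervals with lengths $|U'|=e^\gamma|U|>0$. Then*

$$\max_{u,u'\in U}|\varphi(u)-\varphi(u')|\le e^{5\alpha-\gamma/2}\|\varphi\|_{U'},\tag{3.1}$$

$$\|\varphi\|_{U'}\le e^{5\alpha+2\alpha\gamma}\|\varphi\|_U.\tag{3.2}$$

*Proof.* Suppose $|\varphi|\le1$ on $[a,a+1]$, where $a\ge0$. Let $R\ge1$ and $V=[a-R,a+R]\cap\mathbb R_+$. First and second differences give points $\xi_1,\xi_2\in[a+\frac12,a+1]$ with $|\varphi'(\xi_1)|\le4$ and $|\varphi''(\xi_2)|\le64$.

The function $\varphi''$ is a multiple of $u^{p-2}$, and $|p-2|\le\alpha-1$. For $u\in V$ with $u\ge1/2$, both $u/\xi_2$ and $\xi_2/u$ are at most $5R$. For $0<u<1/2$, we have $|\varphi''(u)|\le|\varphi''(1/2)|/(2u)$. Hence, on $V\setminus\{0\}$,

$$|\varphi''(u)|\le64(5R)^{\alpha-1}\max(1,1/(2u)).$$

Integrating from $\xi_1$ gives $|\varphi'(u)|\le64(5R)^\alpha(1+u^{-1/2})$. Therefore

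$$|\varphi(u)-\varphi(u')|\le64(5R)^\alpha\big(|u-u'|+2|u-u'|^{1/2}\big)\qquad(u,u'\in V).$$

The space $W_p$ is invariant under dilations, and $193\cdot5^\alpha\le e^{5\alpha}$. For (3.1), scale so that $U'=[a,a+1]$ and take $R=1$. For (3.2), scale so that $U=[a,a+1]$ and take $R=e^\gamma$, $u'=a$. ∎

### 3.2 An identity given by Lagrange multipliers

For the rest of this section, fix a system of size $N\ge1$ representing a set between $G_0$ and $G_\varepsilon$. Let $n\le N$ now denote its number of terms, with exponents $p_i\le\alpha$. Put $L=\lfloor\log(1/\varepsilon)\rfloor-11$, which we assume is large.

The next lemma is a factorization of slacks, in the spirit of [Yan91, GPT13].

**Lemma 3.2** *There are integers $x_1<\dots<x_J$ with $2^{-3N-4}L\le J\le L$ and $x_J-x_1\le L$, numbers $u_{ij}\ge0$, and nonnegative convex functions $\varphi_{ik}\in W_{p_i}$ with $\varphi_{ik}(u_{ik})=0$, such that*

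$$\sum_{i=1}^n\varphi_{ik}(u_{ij})=x_k-x_j+\eta_{jk}-\eta_{kk}\qquad(1\le j\le k\le J),\tag{3.3}$$

*where $0\le\eta_{jk}\le\min(\eta_{kk},3e^{j-k})$.*

*Proof.* The auxiliary variables enter through at most $N$ linear forms, so we may assume that there are at most $N$ of them. For each integer $x\in[-L-5,-5]$, choose a solution above $(x,\log(1-e^x))$. Confine all variables to a box containing these solutions. The size is now at most $3N+4$.

Increase all right-hand sides by a small positive amount. The chosen solutions become strictly feasible. By compactness, the projection stays in $G_{2\varepsilon}$ if the amount is small enough.

For the same integers $x$, let $\zeta(x)$ minimize $-y_2$ over this compact system subject to $y_1=x$, and let $f(x)$ be the minimum. Using $e^{y_2}\ge1+y_2$, we get

$$e^x-3\varepsilon\le f(x)\le-\log(1-e^x).$$

By the choice of $L$, this implies $0.99e^x\le f(x)\le1.01e^x$.

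Write the constraints as $q_l(\zeta)\le0$ and the terms as $|u_i(\zeta)|^{p_i}/p_i$, with $u_i$ affine. Strict feasibility gives Karush–Kuhn–Tucker multipliers $s(x)$ and $\lambda_l(x)\ge0$. The Lagrangian

$$\mathcal L_x(\zeta)=-y_2-s(x)y_1+\sum_l\lambda_l(x)q_l(\zeta)$$

has zero gradient at $\zeta(x)$. Consequently,

$$\mathcal L_x(\zeta)-\big(f(x)-s(x)x\big)=\sum_iD_{i,x}(u_i(\zeta)),\tag{3.4}$$

where $D_{i,x}$ is a nonnegative multiple of the difference between $|u|^{p_i}$ and its tangent at $u_i(\zeta(x))$. For $x\ge-L-4$, evaluating (3.4) at $\zeta(x-1)$ gives

$$s(x)\ge f(x)-f(x-1)\ge e^x/2.$$

Classify these $L$ integers by the set of constraints active at $\zeta(x)$ and the set of $i$ with $u_i(\zeta(x))<0$. Let $x_1<\dots<x_J$ be a largest class, so that $J\ge2^{-3N-4}L$. After changing the signs of some $u_i$, all the numbers $u_{ij}=u_i(\zeta(x_j))$ are nonnegative.

Since the active sets agree, complementary slackness gives $\mathcal L_{x_k}(\zeta(x_j))=f(x_j)-s(x_k)x_j$. Dividing (3.4) by $s(x_k)$ proves (3.3), with $\varphi_{ik}=D_{i,x_k}/s(x_k)$ and $\eta_{jk}=f(x_j)/s(x_k)$. The bounds on $\eta_{jk}$ follow from those on $f$ and $s$, because $x_k-x_j\ge k-j$. ∎

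### 3.3 Bounding the number of points

By (3.3), $\varphi_{ik}(u_{ij})\le L$ for $j\le k$. Define the nested intervals

$$U_i(k)=\operatorname{conv}\{u_{i1}+\tau,u_{i1},u_{i2},\dots,u_{ik}\}.$$

For sufficiently small $\tau>0$, continuity and convexity give

$$\|\varphi_{ik}\|_{U_i(k)}\le L+1\qquad\forall i,k.\tag{3.5}$$

The *growth* of term $i$ on an interval of indices $[j,k]$ is

$$\gamma_i(j,k)=\log\big(|U_i(k)|/|U_i(j)|\big)\ge0.$$

For a large absolute constant $C_0$, set

$$h_m=C_0(\alpha N+\log L)(400\alpha)^{n-m}\qquad(0\le m\le n).$$

Call $[j,k]\subseteq[1,J]$ an *$m$-block* if $k-j\ge h_0$ and at least $m$ terms have growth at least $h_m$ on it. An interval containing an $m$-block is again an $m$-block. Let $\nu_m$ be the largest number of $m$-blocks with disjoint interiors, and put $\nu_m=0$ for $m>n$.

**Lemma 3.3** *For $0\le m\le n$,*

$$\nu_m\le48n+35+128\sum_{d\ge1}d\,\nu_{m+d}.$$

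Rapidly growing terms are almost constant on earlier points, so (3.3) yields an approximate linear relation among the other terms. This relation fails at later points. We count such failures with a logarithmic determinant, as in the elliptical potential argument of online learning [APS11].

*Proof.* Put $h=h_m$ and $q=\lfloor\nu_m/2\rfloor$. We may assume $q\ge2$. Choose indices

$$k_0<k_1'<k_1<\dots<k_q'<k_q$$

such that all the intervals $[k_{l-1},k_l']$ and $[k_l',k_l]$ are $m$-blocks. Choose $m$ terms with growth at least $h$ on $[k_{l-1},k_l']$, and let $A_l$ be the set of the other $n-m$ terms.

*The potential.* Equip $W_{p_i}$ with the norm $\|\cdot\|_{U_i(k_l)}$. By Auerbach's lemma, it has a basis of three unit vectors in which the coefficients of any function are bounded in absolute value by its norm. Let $X_l$ be the matrix whose row $j$, for $1\le j\le k_l$, consists of $1$, $(x_j-x_1)/L$, and the values of these basis functions at $u_{ij}$ for $i\in A_l$. Its entries lie in $[-1,1]$. Define

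$$\Phi(X)=\log\det(I+e^{h/2}X^TX)=\log\det(I+e^{h/2}XX^T).$$

Adding a row or a column does not decrease Φ. By the formula for a rank-one update of a determinant, a column with at most $L$ entries, all in $[-1,1]$, contributes at most $\log(1+e^{h/2}L)\le h$. In particular,

$$0\le\Phi(X_l)\le(3n+2)h.\tag{3.6}$$

For $l\ge2$, let $d_l\ge0$ be the largest $d$ such that $[k_{l-2},k_l]$ is an $(m+d)$-block. We claim that

$$\Phi(X_l)-\Phi(X_{l-1})\ge h/8-4d_lh.\tag{3.7}$$

*Losses.* Order the terms by decreasing growth on $[k_{l-2},k_l]$, and let $P$ consist of those after the first $m+d_l$. For $d>d_l$, the term of rank $m+d$ has growth less than $h_{m+d}$. Thus

$$\sum_{i\in P}\gamma_i(k_{l-2},k_l)\le\frac h{200\alpha}.\tag{3.8}$$

It follows that $P\subseteq A_{l-1}\cap A_l$. Each of these two sets has exactly $d_l$ elements outside $P$.

Delete from $X_{l-1}$ the columns of the terms outside $P$. This lowers Φ by at most $3d_lh$. Next, for $i\in P$, replace the basis for $U_i(k_{l-1})$ by the basis for $U_i(k_l)$. Call the resulting matrix $X$.

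Before this replacement the matrix was $XB$, where $B$ is block diagonal and acts as the identity on the first two columns. By (3.2), its $3\times3$ block for term $i$ has entries bounded by

$$\omega_i=\exp\big(5\alpha+2\alpha\gamma_i(k_{l-1},k_l)\big).$$

Hence $BB^T\preceq\Omega^2$, where $\Omega\succeq I$ is diagonal, with two entries 1 and three entries $3\omega_i$ for each $i\in P$. Using (3.8), we find for large $C_0$ that

$$\Phi(XB)\le\Phi(X\Omega)\le\Phi(X)+2\log\det\Omega\le\Phi(X)+36\alpha n+\frac{6h}{100}\le\Phi(X)+\frac h8.$$

Since $X_l$ is obtained from $X$ by adding rows and columns, the total loss is at most $3d_lh+h/8$. This proves (3.7) when $d_l\ge1$.

*Gains.* Suppose $d_l=0$. Then $P=A_l$, and $X$ consists of the first $k_{l-1}$ rows of $X_l$. Put $k=k_l'$ and

$$r_j=x_j-x_1+\sum_{i\in A_l}\big(\varphi_{ik}(u_{ij})-\varphi_{ik}(u_{i1})\big)\qquad(1\le j\le k_l).$$

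By (3.2), (3.5) and (3.8), we can write $r=X_lw$ with

$$\|w\|\le N(L+1)e^{5\alpha+h/100}.$$

For $j\le k_{l-1}$, identity (3.3) gives

$$r_j=\eta_{jk}-\eta_{1k}-\sum_{i\notin A_l}\big(\varphi_{ik}(u_{ij})-\varphi_{ik}(u_{i1})\big).$$

Here $k-j\ge h$, and every term in the sum has growth at least $h$ on $[k_{l-1},k]$. By (3.1) and (3.5),

$$|r_j|\le3e^{-h}+N(L+1)e^{5\alpha-h/2}.$$

For large $C_0$, the matrix $M=I+e^{h/2}X^TX$ therefore satisfies

$$w^TMw=|w|^2+e^{h/2}\sum_{j\le k_{l-1}}r_j^2\le e^{h/4}.$$

On the other hand, $\varphi_{ik}\ge0$ and $\varphi_{ik}(u_{ik})=0$, so $r_{k_l}-r_k\ge x_{k_l}-x_k\ge2$. Some new row $\xi^T$ of $X_l$ thus satisfies $|\xi^Tw|\ge1$. The Cauchy–Schwarz inequality gives $\xi^TM^{-1}\xi\ge e^{-h/4}$. Adding this row to $X$ raises Φ by

$$\log(1+e^{h/2}\xi^TM^{-1}\xi)\ge h/4.$$

After the loss of at most $h/8$, this proves (3.7) when $d_l=0$.

*Summation.* From (3.6) and (3.7) we get $q\le24n+17+32\sum_{l=2}^qd_l$. The intervals $[k_{l-2},k_l]$ with $l$ of a given parity have disjoint interiors, so at most $2\nu_{m+d}$ indices have $d_l=d$. The lemma follows from $\nu_m\le2q+1$. ∎

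*Proof of Theorem 1.1(ii).* Since $128\sum_{d\ge1}d\,300^{-d}<1/2$, downward induction in Lemma 3.3 gives

$$\nu_m\le2(48n+35)\,300^{n-m}.$$

Every interval of indices of length $\lceil h_0\rceil$ is a 0-block, so $J\le(\nu_0+1)\lceil h_0\rceil$. Therefore

$$L\le2^{3N+4}(\nu_0+1)\lceil h_0\rceil\le\alpha^{C_1N}\log L$$

for an absolute constant $C_1$. Take logarithms and recall that $L=\lfloor\log(1/\varepsilon)\rfloor-11$. ∎

## 4 Approximating the dual problem

We return to the notation of (PG), and let $A$ be the matrix with columns $a_i$. The dual geometric problem is

$$\inf\ \phi(x)=c^Tx+\sum_k\sum_{\substack{i\in I_k\\x_i>0}}x_i\log\frac{x_i}{\sum_{j\in I_k}x_j}\quad\text{s.t.}\quad Ax=b,\ x\ge0.\tag{DG}$$

If (PG) and (DG) are both feasible, they have the same optimal value $p^*$. We use this classical theorem [DPZ67], which is also stated as Theorem 3.4 in [Gli00].

Let $S_0=\{s\in\mathbb R^n:\sum_{i\in I_k}e^{s_i}\le1\ \forall k\}$, and let $\mathbf 1$ be the all-one vector. Theorem 1.1(i) represents a set $S$ with $S_0\subseteq S\subseteq S_0+\varepsilon\mathbf 1$. The constraints $s=A^Ty-c$, $s\in S$ then form an ε-approximation of (PG). Dualizing its equations gives

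$$\inf\ \psi_\varepsilon(x)=c^Tx+\sup_{s\in S}x^Ts\quad\text{s.t.}\quad Ax=b.$$

Let $p_\varepsilon^*$ and $d_\varepsilon^*$ be the optimal values of this primal-dual pair.

**Corollary 4.1** *The objective $\psi_\varepsilon(x)$ is infinite unless $x\ge0$, in which case*

$$\phi(x)\le\psi_\varepsilon(x)\le\phi(x)+\varepsilon\mathbf 1^Tx.$$

*If (PG) and (DG) are feasible, then $p^*\le p_\varepsilon^*\le d_\varepsilon^*$, and both approximate values tend to $p^*$ as $\varepsilon\to0$. If moreover (DG) has an optimal solution $x^*$, then $d_\varepsilon^*\le p^*+\varepsilon\mathbf 1^Tx^*$.*

*Proof.* Decreasing a coordinate preserves membership in $S_0$, so its support function is infinite unless $x\ge0$. For $x\ge0$, Gibbs' inequality shows that this support function equals $\phi(x)-c^Tx$. The first assertion now follows from the inclusions for $S$.

The inequality $p^*\le p_\varepsilon^*$ holds because the approximation is a relaxation, and $p_\varepsilon^*\le d_\varepsilon^*$ is weak duality. For every $x$ feasible in (DG), we have $d_\varepsilon^*\le\phi(x)+\varepsilon\mathbf 1^Tx$. This gives the last assertion. Letting $\varepsilon\to0$ and then taking the infimum over $x$ gives the convergence. ∎

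No strictly feasible point is needed. The restrictions used in [Gli00], by contrast, contain only strictly feasible points of (PG). They are empty, for example, for the constraint $(e^y+e^{-y})/2\le1$.

## 5 Concluding remarks

For every fixed exponent, and for every bounded range of exponents, the smallest ε-approximation of the constraint $e^{y_1}+e^{y_2}\le1$ has size $\Theta(\log\log(1/\varepsilon))$. The same cost per term suffices for every geometric problem. Three questions remain.

- We count terms and constraints, and give no bound on the bit length or conditioning of the coefficients. The constants in Section 2 have not been optimized, and the practical value of the construction is untested.
- The lower bound concerns one constraint on its whole feasible region. We have not shown that the costs of $n$ terms must add up.
- When α grows with $1/\varepsilon$, our two bounds differ by a factor $\log\alpha$. The exact trade-off between size and exponent, from fixed α up to the order $1/\varepsilon$ used in [Gli00], is not determined here.
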